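# Bundle-level methods uniformly optimal for partly smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lan's accelerated bundle-level method minimizes a convex function over a set of diameter $D$ in $\mathcal O(1+\sqrt{LD^2/\epsilon}+M^2D^2/\epsilon^2)$ oracle calls, provided that the linearization error for a displacement $v$ is at most $L\|v\|^2/2+M\|v\|$. We require such an inequality only for $v$ orthogonal to a $k$-dimensional subspace, which is unknown and may change arbitrarily from point to point. If the resulting constants are $L_k$ and $M_k$, then one deterministic method, given none of this information, certifies accuracy $\epsilon$ in
$$\min_k\Big\{k+1+\sqrt{(k+1)L_kD^2/\epsilon}+M_k^2D^2/\epsilon^2\Big\}$$
calls, up to logarithmic factors. Up to such factors, this is optimal among deterministic methods for every sequence $(L_k,M_k)$ and in every dimension. We also determine the black-box complexity of convex composite functions whose inner Jacobian is bounded in a Schatten norm. For the Frobenius norm it is of order $1/\epsilon$, although the kinks may have arbitrarily large dimension.

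**Keywords:** Convex programming, Oracle complexity, Bundle-level, Partial smoothness, Inscribed ellipsoids

## 1 Introduction

We study the convex programming problem
$$f^*:=\min_{x\in X}f(x),\tag{1}$$
where $X\subset\mathbb R^n$ is a compact convex set of Euclidean diameter at most $D$, and $f:\mathbb R^n\to\mathbb R$ is convex. At a point $z\in X$, an oracle supplies $f(z)$ and a subgradient $f'(z)$ of norm at most $\mathcal M$. We write $h(z,x):=f(z)+\langle f'(z),x-z\rangle$.

Lan [11, Theorem 3] treated functions satisfying
$$f(y)-h(x,y)\le \frac L2\|y-x\|^2+M\|y-x\|,\qquad\forall x,y\in X.\tag{2}$$
Without knowing $L$ or $M$, his accelerated bundle-level (ABL) method finds upper and lower bounds on $f^*$ that differ by at most $\epsilon$ in
$$\mathcal O\Big(1+\sqrt{LD^2/\epsilon}+M^2D^2/\epsilon^2\Big)\tag{3}$$
steps. Later work covers Hölder and more general moduli of smoothness [11, 20, 23], as well as unknown growth [10]. These results treat all directions alike, so a single kink is charged as much as the worst nonsmooth function.

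Several lines of work exploit finer structure.

- Zhang and Sra [22] and Lin and Zhang [14] analyze level methods for functions with finitely many unknown smooth pieces. This is the work closest to ours. Its bounds grow with the number of pieces, which can be exponential for an exact penalty and infinite for a largest eigenvalue.
- Gladin's cutting plane method [7] adapts to an unknown dimension by building up one subspace. Bounds based on Hessian spectra [5, 15] concern smooth functions, and the bounds for mismatched norms in [16] use a fixed, known geometry.
- Many nonsmooth functions are smooth along a manifold [13]. Black-box methods that use this fact [4, 17] have fast local convergence.
- Smoothing [19] and prox-linear methods [6] have fast global rates, but they need access to the components of $f$.

Three questions remain: i) does smoothness in all but a few directions permit global acceleration in the black-box model? ii) may those directions be unknown and vary from point to point? iii) can anything be gained when the kinks have full dimension?

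To address them, we say that $f$ has *type $(k,L,M)$ at $x$* if there are a subspace $V_x$ of dimension at most $k$ and a vector $g_x$ such that
$$f(x+v)\le f(x)+\langle g_x,v\rangle+\frac L2\|v\|^2+M\|v\|,\qquad\forall v\in V_x^\perp.\tag{4}$$
For $k=0$ and $g_x=f'(x)$, this is (2) with $y$ ranging over $\mathbb R^n$. No regularity of the map $x\mapsto V_x$ is assumed.

Our first contribution is the accelerated ellipsoid-level (AEL) method. Suppose that $f$ has type $(k,L_k,M_k)$ throughout $X$ for $k=0,\dots,n$. Infinite constants impose no condition, and we always take $L_n=M_n=0$. Put
$$\mathcal N(\epsilon):=\min_{0\le k\le n}\left\{k+1+\sqrt{\frac{(k+1)L_kD^2}{\epsilon}}+\frac{M_k^2D^2}{\epsilon^2}\right\},\qquad \Lambda:=\ln\Big(e+\frac{64\mathcal MD}{\epsilon}\Big).\tag{5}$$
The AEL method stops after $\mathcal O(\Lambda^3\mathcal N(\epsilon))$ calls. The term $k=0$ in (5) corresponds to (3).

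Secondly, we prove the lower bound $\Omega(\mathcal N(\epsilon)/\log\mathcal N(\epsilon))$ for every sequence $(L_k,M_k)$. Thirdly, we obtain nearly matching bounds for composite functions. Their exponents in $1/\epsilon$ fill the interval between $1/2$ and $2$.

Section 2 recalls the techniques we build on, and Section 3 presents the method. Section 4 gives the lower bounds and applications. Section 5 treats quadratic growth, and Section 6 discusses the subproblem. The main proofs are in Section 7, and Section 8 concludes.

Throughout, $C$ denotes an absolute constant. The function $\sup_{z\in X}h(z,\cdot)$ is $\mathcal M$-Lipschitz, lies below $f$, agrees with $f$ on $X$, and admits the same oracle. It therefore inherits (4) at points of $X$. In proving upper bounds we may replace $f$ by this function, so the type $(0,0,\mathcal M)$ is always available.

## 2 Review of level and inscribed ellipsoid methods

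Let $Z$ be the set of points queried so far. The level method of Lemaréchal, Nemirovskii and Nesterov [12] maintains
$$\mathrm{ub}:=\min_{z\in Z}f(z),\qquad \mathrm{lb}:=\min_{x\in X}\max_{z\in Z}h(z,x),\tag{6}$$
and projects its iterate onto a level set of the cutting plane model. Lan accelerates it by querying $(1-\alpha)y+\alpha x$, where $y$ has a good objective value and $x$ is the projected point. His analysis applies (2) along the difference of two consecutive projections. Under (4) this argument fails, because the difference may lie in the exceptional subspace.

The method of Tarasov, Khachiyan and Erlikh [21] queries the center of the largest ellipsoid inscribed in the localizer. It depends only logarithmically on the size of the kinks, but it pays for all $n$ dimensions.

We shall use an inscribed ellipsoid whose axes have a preferred length, so that only the shortened axes are paid for. The objective is a relative entropy of Gaussian distributions. This objective, with the same kind of constraint, occurs in confidence-weighted learning [3], and Gaussian weights are used for localization in [1]. Other related ideas are acceleration through local subproblems [2] and the combination of dimension-free and dimension-dependent bounds [24].

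## 3 The accelerated ellipsoid-level method

The method rests on the following inequality.

**Lemma 1** *Let $x^*$ solve (1), let $y,u,z\in X$, and let $\alpha\in(0,1]$. Assume that $f$ has type $(k,L,M)$ at $p:=(1-\alpha)y+\alpha x^*$. If $v$ is orthogonal to $V_p$ and to $g_p$, and $w\in\mathbb R^n$, then $x:=\frac12(u+x^*)+v+w$ satisfies*
$$h\big(z,(1-\alpha)y+\alpha x\big)\le(1-\alpha)f(y)+\alpha\left[\frac{h(z,u)+f^*}{2}+L\alpha\|v\|^2+M\|v\|+\mathcal M\|w\|\right].\tag{7}$$

*Proof.* Since $h(z,\cdot)$ is affine, the left side equals
$$\tfrac12h\big(z,(1-\alpha)y+\alpha u\big)+\tfrac12h(z,p+2\alpha v)+\alpha\langle f'(z),w\rangle.$$
The first value of $h$ is at most $(1-\alpha)f(y)+\alpha h(z,u)$. By (4) and convexity, the second is at most
$$f(p+2\alpha v)\le(1-\alpha)f(y)+\alpha f^*+2L\alpha^2\|v\|^2+2M\alpha\|v\|.$$
The last term is at most $\alpha\mathcal M\|w\|$. Combining the three bounds gives (7). ∎

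The point $p$ does not depend on the query $z$. Hence all cuts made with the same $y$ share one exceptional subspace, even if the subspaces at the query points are unrelated. A smaller $\alpha$ reduces the curvature term in (7), but it requires more changes of $y$, each of which adds up to $k+1$ exceptional directions. Balancing these two effects produces the factor $\sqrt{k+1}$ in (5).

We now define the subproblem. Fix a radius $\sigma>0$ and a prox-center $\bar y\in X$. Call a pair $(x,\Sigma)$ *admissible* for a polyhedron $P$ if
$$x\in X,\qquad\Sigma\succ0,\qquad\{x+\sigma\Sigma^{1/2}\xi:\|\xi\|\le1\}\subseteq P.$$
Only the center of the ellipsoid has to lie in $X$. Let
$$\Phi(x,\Sigma):=\frac{\|x-\bar y\|^2}{\sigma^2}+\operatorname{tr}\Sigma-\ln\det\Sigma-n\ \ge 0,\tag{8}$$
and let $\Phi^*(P)$ be the infimum of $\Phi$ over admissible pairs.

The method proceeds in phases, each of which reduces the gap $\mathrm{ub}-\mathrm{lb}$ by a fixed factor. A phase runs trials with different budgets $N$ and stepsizes $1/T$ until this reduction occurs.

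**The accelerated ellipsoid-level (AEL) method**

**Input:** $X$, $D$, $\epsilon>0$ and $p_0\in X$.

**Initialization:** Call the oracle at $p_0$. After this call and every later one, update (6), and **terminate** with a best queried point if $\mathrm{ub}-\mathrm{lb}\le\epsilon$.

**Phase** $s=1,2,\dots$: Let $\bar y$ be a best queried point. Set $\mathrm{ub}_s=f(\bar y)$, $\Delta_s=\mathrm{ub}_s-\mathrm{lb}$ and $l_s=\mathrm{ub}_s-\Delta_s/4$. For $N=1,2,4,\dots$, and for each $T=1,2,4,\dots,N$, run the following trial.

**Trial** $(N,T)$: Set $\alpha=1/T$, $\sigma=4D/\sqrt N$, $y=\bar y$ and $P=\mathbb R^n$. Repeat these steps $N$ times.

1. Find a pair $(x,\Sigma)$ admissible for $P$ with $\Phi(x,\Sigma)\le\Phi^*(P)+1/16$.
2. Call the oracle at $z=(1-\alpha)y+\alpha x$. If $\mathrm{ub}-\mathrm{lb}\le7\Delta_s/8$, go to phase $s+1$.
3. If $f(z)\le(1-\alpha)f(y)+\alpha l_s$, set $y=z$ (a *serious step*). Otherwise (a *null step*), intersect $P$ with
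$$\big\{x'\in\mathbb R^n:\ h\big(z,(1-\alpha)y+\alpha x'\big)\le(1-\alpha)f(y)+\alpha l_s\big\}.\tag{9}$$

Step 1 is always possible. While phase $s$ continues we have $\mathrm{lb}<\mathrm{ub}_s-7\Delta_s/8<l_s$. A point attaining $\mathrm{lb}$ in (6) therefore satisfies every cut (9) strictly, and a small ball around it is admissible. Also, $f'(z)\ne0$ in step 3, since a zero subgradient makes the gap zero.

The following theorem is our main result.

**Theorem 2** *Let $k\ge0$ be an integer and let $L,M\ge0$.*

*a) If $f$ has type $(k,L,M)$ at every point of $X$, the AEL method terminates after at most*
$$C\Lambda\left[(k+1)\Lambda^2+\sqrt{\frac{(k+1)\Lambda LD^2}{\epsilon}}+\frac{M^2D^2}{\epsilon^2}\right]\tag{10}$$
*oracle calls.*

*b) If this type is assumed only on $\{x\in X:f(x)\le f^*+\delta\}$ for some $\delta>0$, then (10) holds with $\mathcal M^2D^2/\delta^2$ added inside the bracket.*

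*c) If this type is assumed only at one minimizer, then (10) holds with the square root replaced by $LD^2/\epsilon$.*

Three remarks are in order.

First, the method does not use $k$, $L$, $M$ or $\mathcal M$. Thus (10) holds for all valid types at once, which gives the bound $C\Lambda^3\mathcal N(\epsilon)$. It also covers a Hölder remainder $H\|v\|^{1+\nu}$ in (4), because $Ht^{1+\nu}\le Lt^2/2+Mt$ whenever $(L/2)^\nu M^{1-\nu}=H$.

Second, (10) contains logarithms that are absent from (3), and (4) involves points outside $X$. One can alternate the steps of the AEL method with those of a separate copy of the ABL method, stopping when either stops. Up to an absolute factor, this combined method satisfies both Theorem 2 and Lan's bound (3) under his original hypothesis (2).

Third, part c) assumes no structure away from the solution. Suppose that the restriction of $f$ to a $C^2$ manifold of codimension $k$ through $x^*$ is $C^2$, as in [13]. For a short tangent vector $v$, the point $x^*+v$ is within $\mathcal O(\|v\|^2)$ of the manifold. Lipschitz continuity then gives type $(k,L,0)$ at $x^*$ for some finite $L$. The term $LD^2/\epsilon$ in part c) is necessary already for $k=0$ [8].

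## 4 Uniform optimality and composite problems

The quantity (5) characterizes the complexity of each class up to logarithmic factors, including classes in which conditions are imposed for many values of $k$ simultaneously.

**Theorem 3** *Let $X$ be a Euclidean ball of diameter $D$ in $\mathbb R^n$. Let $L_k,M_k\in[0,\infty]$, with $L_n=M_n=0$, and suppose that $\mathcal N:=\mathcal N(\epsilon)\ge384$. Consider the convex functions that have type $(k,L_k,M_k)$ at every point, for every $k$. A deterministic method that finds an $\epsilon$-solution for all of them makes at least*
$$\frac{\mathcal N}{384\log_2\mathcal N}$$
*calls on one of them. This function can be chosen with $\mathcal MD/\epsilon\le\sqrt{\mathcal N}$, so that $\Lambda=\mathcal O(\log\mathcal N)$.*

We give two examples of (4) with $M=0$.

*Exact penalties.* Types add when functions are added. If $c_i$ is convex with an $L^{(i)}$-Lipschitz gradient, then $\max\{c_i,0\}$ has type $(1,L^{(i)},0)$, with $V_x$ spanned by $\nabla c_i(x)$. Hence $c_0+\sum_{i=1}^r\max\{c_i,0\}$ has type $(r,L,0)$, where $L=\sum_{i=0}^rL^{(i)}$. Up to logarithms, it is minimized in $r+\sqrt{rLD^2/\epsilon}$ calls, although it can have $2^r$ smooth pieces.

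*Largest eigenvalue.* Let $f(x)=\lambda_1(S_0+\mathcal Sx)$, where $\mathcal S$ is a linear map into the symmetric matrices with $\|\mathcal Sv\|_{\rm op}\le G\|v\|$. Suppose that $\lambda_1-\lambda_{q+1}\ge\theta>0$ at $x$, and let $Q$ hold the top $q$ eigenvectors. Restrict $v$ by the $q(q+1)/2$ equations $Q^T(\mathcal Sv)Q=0$. Take a unit vector whose component orthogonal to the range of $Q$ has norm $b$. Its Rayleigh quotient at $x+v$ is at most
$$f(x)-\theta b^2+3G\|v\|b\le f(x)+\frac{9G^2}{4\theta}\|v\|^2.$$
So $f$ has type $(q(q+1)/2,\ 9G^2/(2\theta),\ 0)$ at $x$. If the eigenvalue gap holds on a sublevel set above $f^*$, then Theorem 2.b) gives complexity of order $\epsilon^{-1/2}$, up to logarithms. The bound does not involve the size of the matrix, and no growth condition is needed.

Now let $f=\phi\circ c$ be convex, where $\phi:\mathbb R^r\to\mathbb R$ is 1-Lipschitz and $c:\mathbb R^n\to\mathbb R^r$ satisfies
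$$\|c(x+v)-c(x)-c'(x)v\|\le\frac L2\|v\|^2,\qquad\|c'(x)\|_{S_p}\le G,\qquad\forall x\in X,\ v\in\mathbb R^n.\tag{11}$$
Here $0<p<\infty$, and $\|\cdot\|_{S_p}$ is the $\ell_p$ (quasi-)norm of the singular values. The number $r$ is arbitrary, and the oracle reveals neither $\phi$ nor $c$.

**Theorem 4** *Assume that $B:=GD/\epsilon\ge1$. Put $A:=\min\{LD^2/\epsilon,B^4\}$ and*
$$\mathcal N_p:=\max\Big\{B^{\frac{2p}{p+2}},\ (AB^p)^{\frac2{p+4}}\Big\}.$$

*a) On every such $f$, the AEL method terminates within $C\mathcal N_p\ln^3(e+B)$ calls.*

*b) If $X$ is a ball of diameter $D$ and $n\ge\mathcal N_p\ge128$, then every deterministic method needs at least $\mathcal N_p/(256\log_2\mathcal N_p)$ calls on some such $f$.*

For $p=2$ and $LD^2/\epsilon\le B^4$, we obtain
$$\mathcal N_2=\frac{GD}{\epsilon}\max\Big\{1,\Big(\frac{LD}G\Big)^{1/3}\Big\},$$
whereas (3) is of order $\epsilon^{-2}$.

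The case $p=2$ contains every convex average $\frac1r\sum_i\ell_i(\varphi_i(x))$ in which the $\ell_i$ are 1-Lipschitz and the $\nabla\varphi_i$ are $L$-Lipschitz and bounded by $G$ on $X$. To see this, take $c_i=\varphi_i/\sqrt r$ and $\phi(\xi)=\frac1r\sum_i\ell_i(\sqrt r\xi_i)$. Such averages can have subdifferentials of full dimension.

## 5 The AEL method under quadratic growth

Let $X^*$ be the solution set of (1). Suppose that, for a known $\mu>0$,
$$f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2,\qquad\forall x\in X.\tag{12}$$
Put $y_0=p_0$ and $\epsilon_i=2^{-i}\Delta_1$, where $\Delta_1$ is the gap after the first call. For $i=1,2,\dots$, as long as $\epsilon_{i-1}>\epsilon$, compute $y_i$ by running the AEL method with tolerance $\epsilon_i$ on
$$X_i:=\big\{x\in X:\|x-y_{i-1}\|^2\le2\epsilon_{i-1}/\mu\big\},\qquad D_i:=\min\{D,4\sqrt{\epsilon_i/\mu}\}.$$

**Theorem 5** *If (12) holds and $f$ has type $(k,L,M)$ throughout $X$, this scheme finds an $\epsilon$-solution within*
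$$C\Lambda^4\left[k+1+\sqrt{\frac{(k+1)L}{\mu}}+\frac{M^2}{\mu\epsilon}\right]$$
*calls. If the type is assumed only on $X^*$, the same bound holds with the square root replaced by $L/\mu$.*

In particular, quadratic growth and smoothness along a manifold through a unique minimizer yield a global bound that is polylogarithmic in $1/\epsilon$.

## 6 Implementation issues

In the variables $x$ and $E=\Sigma^{1/2}$, the objective (8) is
$$\|x-\bar y\|^2/\sigma^2+\|E\|_F^2-2\ln\det E-n.$$
A cut $\langle g,\cdot\rangle\le b$ becomes the constraint $\langle g,x\rangle+\sigma\|Eg\|\le b$. Thus step 1 is an explicit convex program, to be solved only to absolute accuracy $1/16$.

By Fischer's determinant inequality, $E$ may be taken to be the identity on the orthogonal complement of the cut normals. The matrix variable therefore has order at most $N$.

This subproblem is more expensive than a projection. Our bounds count oracle calls only, and we have not tested the method numerically.

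## 7 Convergence analysis

### 7.1 The effect of a null step

The next lemma shows that every cut raises $\Phi^*$ by an absolute constant. Its use of the geometric mean of two ellipsoids follows the analysis of the inscribed ellipsoid method [21].

**Lemma 6** *Let $(x,\Sigma)$ be admissible for $P$, with $\Phi(x,\Sigma)\le\Phi^*(P)+1/16$. Let $P'=P\cap\{\langle g_0,\cdot\rangle\le b_0\}$, where $g_0\ne0$ and $\langle g_0,x\rangle\ge b_0$. Then $\Phi^*(P')\ge\Phi^*(P)+1/8$.*

*Proof.* Let $(x',\Sigma')$ be any admissible pair for $P'$. By simultaneous diagonalization and rescaling, there are an invertible matrix $R$ and numbers $\lambda_i>0$ such that
$$\Sigma=R\operatorname{diag}(\lambda_i)R^T,\qquad\Sigma'=R\operatorname{diag}(1/\lambda_i)R^T.$$
Put $\Gamma=RR^T$, $a(g)=\sqrt{g^T\Sigma g}$ and $a'(g)=\sqrt{g^T\Sigma'g}$. Then
$$\ln\det\Gamma=\tfrac12(\ln\det\Sigma+\ln\det\Sigma'),\qquad2\Gamma\preceq\Sigma+\Sigma',\qquad g^T\Gamma g\le a(g)a'(g),\tag{13}$$
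where the last relation is the Cauchy–Schwarz inequality. Define
$$\zeta=\frac{x-x'}\sigma,\qquad K=\Sigma+\Sigma'-2\Gamma+\zeta\zeta^T\succeq0,\qquad\hat x=\frac{x+x'}2,\qquad\hat\Sigma=\Gamma+\frac K8.$$

We first check that $(\hat x,\hat\Sigma)$ is admissible for $P$. Let $\langle g,\cdot\rangle\le b$ be a constraint of $P$, and set $t=(b-\langle g,x\rangle)/\sigma$ and $t'=(b-\langle g,x'\rangle)/\sigma$. We have $a(g)\le t$, $a'(g)\le t'$ and $\langle g,\zeta\rangle=t'-t$. Since $8\hat\Sigma=6\Gamma+\Sigma+\Sigma'+\zeta\zeta^T$, it follows that
$$g^T\hat\Sigma g\le\frac{6tt'+t^2+t'^2+(t-t')^2}{8}=\Big(\frac{t+t'}2\Big)^2=\Big(\frac{b-\langle g,\hat x\rangle}{\sigma}\Big)^2,$$
as required.

Next, write $a=a(g_0)$ and $a'=a'(g_0)$. The new cut gives $\langle g_0,\zeta\rangle\ge a'$. Hence, by (13),
$$g_0^TKg_0\ge a^2+2a'^2-2aa'\ge(2\sqrt2-2)aa'\ge0.8\,g_0^T\Gamma g_0.$$
So the positive semidefinite matrix $R^{-1}KR^{-T}$ has an eigenvalue of at least $0.8$. Consequently
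$$\ln\det\hat\Sigma\ge\ln\det\Gamma+\ln1.1\ge\ln\det\Gamma+\tfrac3{32}.$$
We also have
$$\operatorname{tr}\hat\Sigma\le\frac{\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'}2+\frac{\|\zeta\|^2}8,\qquad\frac{\|\hat x-\bar y\|^2}{\sigma^2}=\frac{\|x-\bar y\|^2+\|x'-\bar y\|^2}{2\sigma^2}-\frac{\|\zeta\|^2}4.$$
These three relations give
$$\Phi^*(P)\le\Phi(\hat x,\hat\Sigma)\le\tfrac12\Phi(x,\Sigma)+\tfrac12\Phi(x',\Sigma')-\tfrac3{32}.$$
Since $\Phi(x,\Sigma)\le\Phi^*(P)+1/16$, we conclude that $\Phi(x',\Sigma')\ge\Phi^*(P)+1/8$. ∎

### 7.2 Convergence analysis for the AEL method

We now identify the trials that must end a phase.

**Lemma 7** *Consider a trial $(N,T)$ of phase $s$, and write $\Delta=\Delta_s$. Assume that $f$ has type $(k,L,M)$ on $\{x\in X:f(x)\le f^*+\Delta\}$, or that $T=1$ and $f$ has this type at one minimizer. If*
$$N\ge34(k+1)\Lambda T,\qquad NT\ge\frac{256LD^2}{\Delta},\qquad N\ge\frac{4096M^2D^2}{\Delta^2},\tag{14}$$
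*then the phase ends during this trial.*

*Proof.* Suppose that the trial is completed and the phase continues. Let $\mathrm{lb}$, $\mathrm{ub}$ and $P$ have their final values. Both bounds are monotone and their difference exceeds $7\Delta/8$, so
$$\mathrm{lb}<\mathrm{ub}_s-\tfrac78\Delta,\qquad\mathrm{ub}>\mathrm{ub}_s-\tfrac18\Delta=l_s+\tfrac18\Delta.\tag{15}$$

After $j$ serious steps, $f(y)-l_s\le(1-1/T)^j\Delta/4$. For $j=T$ this is less than $\Delta/8$, contrary to (15). Thus there are at most $T-1$ serious steps. The point $y$ takes at most $T$ values, each satisfying $f(y)\le\mathrm{ub}_s$.

At a null step the current center violates (9), because $h(z,z)=f(z)$. Lemma 6 and $\Phi\ge0$ therefore imply
$$\Phi^*(P)\ge(N-T+1)/8.\tag{16}$$

We next construct an admissible pair for $P$. Let $x^*$ be a minimizer; under the second hypothesis, take the one specified there. For each value of $y$, the point $p=(1-\alpha)y+\alpha x^*$ satisfies $f(p)\le\mathrm{ub}_s\le f^*+\Delta$, and $p=x^*$ if $T=1$. So (4) holds at $p$ under either hypothesis.

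Let $W$ be the span of all the corresponding $V_p$ and $g_p$. Then $\dim W\le(k+1)T$. Let $u\in X$ attain $\mathrm{lb}$ in (6), and define
$$\tilde x=\tfrac12(u+x^*),\qquad\tilde\Sigma=\Pi_{W^\perp}+e^{-2\Lambda}\Pi_W,$$
where $\Pi$ denotes orthogonal projection.

Every point of the associated ellipsoid has the form $\tilde x+v+w$, with $v\perp W$, $\|v\|\le\sigma$ and $\|w\|\le e^{-\Lambda}\sigma$. By (14), the definition of $\Lambda$, and $\Delta>\epsilon$, each of
$$L\alpha\sigma^2,\qquad M\sigma,\qquad\mathcal Me^{-\Lambda}\sigma$$
is at most $\Delta/16$. For every queried $z$, the bracket in (7) is thus at most
$$\frac{\mathrm{lb}+f^*}2+\frac{3\Delta}{16}\le\mathrm{ub}_s-\frac{7\Delta}{16}+\frac{3\Delta}{16}=l_s.$$
By Lemma 1, the ellipsoid satisfies all cuts (9). Hence
$$\Phi^*(P)\le\Phi(\tilde x,\tilde\Sigma)\le\frac{D^2}{\sigma^2}+2\Lambda\dim W\le\frac N{16}+2(k+1)\Lambda T.$$
Together with (16), this yields $N<2T+32(k+1)\Lambda T\le34(k+1)\Lambda T$, which contradicts (14). ∎

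**Proof of Theorem 2:** Since $\Delta_1\le\mathcal MD$ and $\Delta_{s+1}\le7\Delta_s/8$, there are $\mathcal O(\Lambda)$ phases. Each has $\Delta_s>\epsilon$, so
$$\sum_s\Delta_s^{-\kappa}\le C\epsilon^{-\kappa},\qquad\kappa\in\{\tfrac12,1,2\}.\tag{17}$$

A phase whose last trial has budget $N$ makes at most $2N(1+\log_2N)$ calls. Applying Lemma 7 with $T=1$ and type $(0,0,\mathcal M)$ shows that $N\le C(\Lambda+\mathcal M^2D^2/\Delta_s^2)$. Therefore $1+\log_2N\le C\Lambda$, and the phase costs at most $C\Lambda N$.

For part a), let $T\ge1$ be the least power of two with
$$T^2\ge\frac{LD^2}{(k+1)\Lambda\Delta_s}.$$
Let $N_s$ be the least power of two that is at least $256(k+1)\Lambda T+4096M^2D^2/\Delta_s^2$. The pair $(N_s,T)$ satisfies (14), so the phase ends no later than this trial. Moreover,
$$N_s\le C\left[(k+1)\Lambda+\sqrt{\frac{(k+1)\Lambda LD^2}{\Delta_s}}+\frac{M^2D^2}{\Delta_s^2}\right].$$
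Summing over the phases with (17) proves (10).

For part b), the same argument applies to the phases with $\Delta_s\le\delta$. For the other phases, use type $(0,0,\mathcal M)$. Their total cost is at most $C\Lambda(\Lambda^2+\mathcal M^2D^2/\delta^2)$.

For part c), take $T=1$. Then (14) holds for a power of two $N_s\le C[(k+1)\Lambda+LD^2/\Delta_s+M^2D^2/\Delta_s^2]$, and (17) completes the proof. ∎

### 7.3 Minimizing functions with quadratic growth

**Proof of Theorem 5:** We have $f(y_0)-f^*\le\epsilon_0$. If $f(y_{i-1})-f^*\le\epsilon_{i-1}$, then $X_i$ contains a minimizer by (12), and so $f(y_i)-f^*\le\epsilon_i$.

There are $\mathcal O(\Lambda)$ stages. In each, $D_i$ bounds the diameter of $X_i$, and we have $D_i^2\le16\epsilon_i/\mu$ and $\epsilon_i>\epsilon/2$. By Theorem 2.a), stage $i$ costs at most
$$C\Lambda^3\Big[k+1+\sqrt{(k+1)L/\mu}+M^2/(\mu\epsilon)\Big].$$
Summing proves the first claim. The second follows in the same way from Theorem 2.c). ∎

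### 7.4 Lower bounds and composite problems

We use the resisting oracle of Nemirovski and Yudin [18] with a smoothed maximum, as in [9]. To control all values of $k$ at once, we smooth along a binary tree, with a width proportional to the size of the subtree.

For $w>0$, let
$$\eta_w(t):=\max_{0\le\pi\le1}\{\pi t-w\pi^2/2\}.$$
This function is convex, vanishes for $t\le0$, and satisfies $\eta_w(t)\ge t-w/2$. Its derivative lies in $[0,1]$ and is $(1/w)$-Lipschitz.

Fix $\rho>0$ and put $\beta_j=j2^{j-1}\rho$. Define $F_j$ on $\mathbb R^{2^j}$ by $F_0(\xi)=\xi$ and
$$F_j(\xi',\xi'')=F_{j-1}(\xi')+\eta_{2^j\rho}\big(F_{j-1}(\xi'')-F_{j-1}(\xi')-\beta_{j-1}\big),\tag{18}$$
where $\xi'$ and $\xi''$ are the two halves of the argument.

**Lemma 8** *Let $m=2^d$, with $d\ge0$.*

*a) $F_d$ is convex and differentiable, its gradient lies in the unit simplex, and $F_d(t,\dots,t)=t$.*

*b) If $\xi_j=\dots=\xi_m=0$ for some $j\le m$, then $F_d(\xi)\ge-\beta_d$ and $\partial_iF_d(\xi)=0$ for all $i>j$.*

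*c) For every $k\ge0$, $F_d$ has type $\big(k,\frac{2d}{(k+1)\rho},0\big)$ at every point $\xi$, with $g_\xi=\nabla F_d(\xi)$.*

*Proof.* The right side of (18) is a convex, nondecreasing function of the two values of $F_{j-1}$, and its two partial derivatives sum to one. Part a) follows by induction.

Part b) is clear for $d=0$. Let $d\ge1$ and assume it for $d-1$. If $j\le m/2$, then $F_{d-1}(\xi'')=0$ and $F_{d-1}(\xi')\ge-\beta_{d-1}$. So $\eta$ and its derivative vanish in (18), and both claims follow. If $j>m/2$, the claim on derivatives follows from the hypothesis for $\xi''$, and
$$F_d(\xi)\ge F_{d-1}(\xi'')-\beta_{d-1}-2^{d-1}\rho\ge-2\beta_{d-1}-2^{d-1}\rho=-\beta_d.$$

For part c), fix $\xi$ and $v$, and put $g=\nabla F_d(\xi)$. Identify the nodes of the tree with the dyadic intervals $I\subseteq\{1,\dots,m\}$, and write $g(I)=\sum_{i\in I}g_i$. Let $e_I$ be the change in the value of node $I$ when $\xi$ is replaced by $\xi+v$. By part a), $|e_I|\le\|v_I\|$.

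Let $I$ have halves $I'$ and $I''$, and let $\pi$ be the derivative of $\eta$ at this node for the input $\xi$. By the chain rule, $g(I')=(1-\pi)g(I)$ and $g(I'')=\pi g(I)$. Smoothness of $\eta$ gives
$$e_I\le(1-\pi)e_{I'}+\pi e_{I''}+\frac{(e_{I''}-e_{I'})^2}{2|I|\rho}\le(1-\pi)e_{I'}+\pi e_{I''}+\frac{\|v_I\|^2}{|I|\rho}.$$
Multiplying by $g(I)$ and summing over the tree, we obtain
$$F_d(\xi+v)-F_d(\xi)\le\langle g,v\rangle+\sum_{|I|\ge2}\frac{g(I)}{|I|\rho}\|v_I\|^2.\tag{19}$$

Let $J$ be the union of the dyadic intervals with $g(I)>|I|/(k+1)$. The maximal such intervals are disjoint, and $g$ has total mass one, so $|J|\le k$. If $v$ vanishes on $J$, each of the $d$ levels of the tree contributes at most $\|v\|^2/((k+1)\rho)$ to the sum in (19). Taking $V_\xi$ to be the span of the coordinate vectors in $J$ proves part c). ∎

**Lemma 9** *Let $r\ge1$, $d\ge0$, $m=2^d$, $N=rm$ and $n\ge2N$, and let $X$ be the unit ball. Put $\gamma=4\epsilon\sqrt N$ and $\rho=1/(\max\{d,1\}m\sqrt N)$. For every deterministic method making fewer than $N$ calls, there is a matrix $[U_1,\dots,U_r]$ with orthonormal columns, $U_i\in\mathbb R^{n\times m}$, such that the method has error at least $2\epsilon$ on*
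$$f=\max_{1\le i\le r}c_i,\qquad c_i(x):=\gamma F_d(U_i^Tx).$$
*Each $c_i$ is $\gamma$-Lipschitz and has type $\big(k,\frac{8\epsilon d^2mN}{k+1},0\big)$ at every point, for every $k$, with $g_x=\nabla c_i(x)$.*

*Proof.* The last sentence follows from Lemma 8.a) and c).

We choose the columns during the run, each orthogonal to all earlier columns and to all queries made so far. At a query $x$, the columns not yet chosen will therefore have zero inner product with $x$, so all values $c_i(x)$ are determined. Take the least maximizing index $i$, and choose the next column of $U_i$ if one remains. By Lemma 8.b), $\nabla c_i(x)$ involves only columns already chosen. Return it as $f'(x)$.

When the method outputs $\hat x$, choose the remaining columns in the same way, and also orthogonal to $\hat x$. This is possible because $n\ge2N$. Fewer than $N$ columns were chosen during the run, so the last column of some $U_i$ is orthogonal to $\hat x$. By Lemma 8.b),
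$$f(\hat x)\ge-\gamma\beta_d\ge-\frac{\gamma}{2\sqrt N}=-2\epsilon.$$
On the other hand, $-N^{-1/2}$ times the sum of all columns is a unit vector, and the value of $f$ there is $-\gamma/\sqrt N=-4\epsilon$. ∎

**Proof of Theorem 3:** By translation and scaling, take $X$ to be the unit ball, so that $D=2$. Let $d\ge1$ be the largest integer with $192d2^d\le\mathcal N$, and put $N=2^d$. Then $N\ge\mathcal N/(384\log_2\mathcal N)$. Since $\mathcal N\le n+1$, we also have $2N\le n$.

Apply Lemma 9 with $r=1$. The resulting $f$ has $\mathcal MD/\epsilon\le8\sqrt N\le\sqrt{\mathcal N}$. It remains to check that $f$ has type $(k,L_k,M_k)$ for every $k$.

If $k\ge N$, take $V_x$ to be the range of $U_1$, which gives type $(k,0,0)$. If $k<N$, then $k+1<\mathcal N/3$, so one of the other two terms in (5) is at least $\mathcal N/3\ge64dN$. Hence
$$L_k\ge\frac{1024\,\epsilon d^2N^2}{k+1}\qquad\text{or}\qquad M_k\ge4\epsilon\sqrt N=\gamma.$$
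In the first case, use the type in Lemma 9. In the second, use the Lipschitz continuity of $f$, with $g_x=0$. ∎

**Proof of Theorem 4:** Put $\kappa=(B^2/\mathcal N_p)^{p/2}$. The conditions $B\ge1$ and $A\le B^4$ give $\mathcal N_p\le B^2$, so $\kappa\ge1$. By the definition of $\mathcal N_p$,
$$\kappa\le\mathcal N_p,\qquad\kappa A\le\mathcal N_p^2,\qquad\text{with equality in at least one of the two.}\tag{20}$$

We first prove part a). By (11),
$$f(x+v)\le f(x)+\|c'(x)v\|+\frac L2\|v\|^2.$$
Thus all subgradients on $X$ have norm at most $G$, and we may take $\mathcal M=G$. If $LD^2/\epsilon>B^4$, then $\mathcal N_p=B^2$, and the claim follows from Theorem 2 with type $(0,0,G)$.

Otherwise, let $V_x$ be spanned by the top $k$ right singular vectors of $c'(x)$, or by all of them if there are fewer. The next singular value is at most $G(k+1)^{-1/p}$, so $f$ has type $(k,L,G(k+1)^{-1/p})$. For $k+1=\lceil\kappa\rceil\le2\kappa$, relation (20) gives
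$$k+1+\sqrt{(k+1)A}+B^2(k+1)^{-2/p}\le5\mathcal N_p.$$
Theorem 2.a) now yields the claim.

For part b), again take the unit ball. Let $r=\max\{1,\lfloor\kappa/128\rfloor\}$, so that $\kappa/256<r\le\kappa$ and $128r\le\mathcal N_p$. Let $d\ge0$ be the largest integer with
$$128\max\{d,1\}\,2^dr\le\mathcal N_p,$$
and put $N=2^dr$. Then $2N\le n$ and $N\ge\mathcal N_p/(256\log_2\mathcal N_p)$.

The function in Lemma 9 is $\phi\circ c$ with $\phi(\xi)=\max_i\xi_i$, which is 1-Lipschitz. We verify (11). The rows of $c'(x)$ are orthogonal and have norm at most $\gamma$. Since $64Nr^{2/p}\le\mathcal N_p\kappa^{2/p}=B^2$ and $B=2G/\epsilon$, we get
$$\|c'(x)\|_{S_p}\le\gamma r^{1/p}\le G.$$

If $d=0$, then $c$ is linear and we are done. If $d\ge1$, then $\kappa<256r\le\mathcal N_p$, so $\kappa A=\mathcal N_p^2$ by (20). Hence
$$32d^2N^2\le\mathcal N_p^2/512\le rA\le4rL/\epsilon,$$
which gives $8\epsilon d^2mN\le L$. By convexity and Lemma 9 with $k=0$, the linearization error of $c_i$ lies between $0$ and $\frac L2\|U_i^Tv\|^2$. These bounds sum to at most $\frac L2\|v\|^2$, which proves (11). ∎

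## 8 Concluding remarks

Uniform optimality extends, up to logarithmic factors, from Lan's two-parameter class to every class defined by a sequence $(L_k,M_k)$. In these classes the nonsmooth directions are unknown and may move from point to point. This gives accelerated black-box rates for exact penalties and for eigenvalue functions with a spectral gap, and rates of order $1/\epsilon$ for averages of arbitrarily many nonsmooth losses.

We have not determined the exact logarithmic factors, and our lower bounds concern deterministic methods. It also remains open whether the same guarantees hold with non-Euclidean prox-functions, or with subproblems as cheap as a projection.

## References

[1] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.

[2] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

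[3] K. Crammer, M. Dredze and F. Pereira. Exact convex confidence-weighted learning. *NIPS*, 2008.

[4] D. Davis and L. Jiang. A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *Foundations of Computational Mathematics*, 2025.

[5] N. Doikov, S. U. Stich and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.

[6] D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 178, 2019.

[7] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

[8] B. Goujaud, A. Taylor and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.

[9] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

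[10] L. Jiang, K. Tang and Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.

[11] G. Lan. Bundle-type methods uniformly optimal for smooth and nonsmooth convex optimization. Manuscript, December 2010. Revised version in *Mathematical Programming*, 149, 2015. Theorem numbers refer to the manuscript.

[12] C. Lemaréchal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69, 1995.

[13] A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM Journal on Optimization*, 13, 2002.

[14] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680, 2026.

[15] Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.

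[16] D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[17] R. Mifflin and C. Sagastizábal. A VU-algorithm for convex minimization. *Mathematical Programming*, 104, 2005.

[18] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

[20] Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 152, 2015.

[21] S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37, 1988.

[22] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. Preprint, 2025.

[23] A. Zoll and B. Grimmer. Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505, 2026.

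[24] Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
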